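# The Cost of Trading Width and Tree Size for Depth in Deep Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep tree is a cascade of small decision trees, each reading the input and the label predicted by its predecessor. Lyu, Wu, Zheng and Ye showed that deep trees can be exponentially smaller than trees and forests, and that on $n$ features they need never be more than $4n+1$ times larger than trees. We study how far this guarantee can be improved. For trees, the factor can be reduced to 14. For forests, no polynomial guarantee exists: a vote of decision stumps on $[p]^n$ needs deep trees of size $p^{\Omega(n)}$, and of size $\Theta(p^{\lceil n/2\rceil})$ for fixed $n$. Nevertheless, every forest of size $S$ has a deep tree of size $O_n(S^{\kappa_n})$, where $\kappa_n=n-\lfloor n^2/4\rfloor/n\approx 3n/4$. This exponent is optimal in every dimension for cascades that never invert the incoming label, or equivalently for rule lists. In the plane it is optimal for all deep trees.

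## 1 Introduction

A tree-based classifier can be enlarged in three ways. One can grow a bigger tree, let more trees vote as in random forests [3], or feed predictions into further layers as in deep forests [16]. These choices correspond to tree size, width and depth, and it is natural to ask how efficiently one can replace another.

Lyu, Wu, Zheng and Ye [9] made this question precise. They isolated depth in the *deep tree* model, which has one small tree per layer. Parity on $[p]^n$ has a deep tree of size $10pn$, whereas trees and forests need size $\Omega(p^n)$ to express it. They also proved a worst-case guarantee: a tree of size $S$ has an equivalent deep tree of size at most $(4n+1)S$.

Their guarantee has no counterpart for forests. Thus it remained possible that depth dominates width just as it dominates tree size. The answer is not evident, since a deep tree remembers only one bit but may reread its input arbitrarily often.

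**Contributions.** We work in the model of [9].

- We show that depth and width are exponentially incomparable. The separating forest consists of stumps, and we find the exact exponent for such forests (Theorem 1).
- We prove a worst-case guarantee for forests, with exponent $\kappa_n\approx3n/4$ (Theorem 2). It is optimal for monotone deep trees in every dimension, and for all deep trees in the plane (Theorems 3 and 4).
- We remove the dependence on the dimension from the guarantee for trees (Theorem 5).

The table gives the resulting worst-case exponents of $S$ for fixed $n$. Only the last row has a gap.

| Model of size $S$ | Replaced by | Exponent |
|---|---|---|
| Forest of stumps | Deep tree | $\lceil n/2\rceil$ |
| Forest | Monotone deep tree, or rule list | $\kappa_n$ |
| Forest, $n=2$ | Deep tree | $3/2$ |
| Forest, $n\ge3$ | Deep tree | between $(n+1)/2$ and $\kappa_n$ |

**Organization.** Section 2 reviews earlier work and Section 3 defines the models. Section 4 states and explains the results, and Section 5 concludes. Complete proofs are in the appendices.

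## 2 Related work

The closest work is [9]. Conversion of an ensemble into a single tree was studied by Vidal, Pacheco and Schiffer [15] and by Komusiewicz et al. [8], who show that the size can grow exponentially. Lower bounds for single trees do not transfer to cascades, as parity demonstrates.

A deep tree is a width-two branching program whose transitions are computed by small trees. Width-two programs were studied by Borodin et al. [2] and, with several bits read per step, by Bogdanov et al. [1]. Our decomposition into assignments and flips comes from that literature. On the Boolean cube, deep trees have constant-depth circuits with parity gates, so the Razborov–Smolensky method [11, 14] already gives a bound of $2^{n^{\Omega(1)}}$ for majority. Theorem 1 gives $2^{\Omega(n)}$, as well as the exact dependence on $p$.

Monotone deep trees correspond to Rivest's decision lists [12], with boxes as conditions. Random restrictions (see [13]) and inspection of the first applicable rule (see [4]) are established tools for such lists. Our constructions adapt three known ideas: the meet-in-the-middle method of Horowitz and Sahni [7], the partition of Overmars and Yap for Klee's measure problem [10], and lists with one-sided conditions [6]. Chan [5] gives a later treatment of Klee's problem. We are not aware of earlier bounds with exponent $\kappa_n$ for converting forests.

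## 3 Preliminaries

Let $\mathcal X=[p]^n$ with $n,p\ge2$, and let the labels be $\pm1$. A decision tree uses tests $x_i\le\theta$ and goes left when the test holds. With $m$ internal nodes it has *size* $3m+1$. It is a *stump* if $m\le1$, and it is *restricted* if $m$ is at most twice its number of input coordinates.

A *forest* is a majority vote of restricted trees, with ties broken by a fair coin. A *deep tree* is a sequence of restricted trees that computes
$$y_1=h_1(x),\qquad y_d=h_d(x,y_{d-1})\quad(2\le d\le D)$$
and outputs $y_D$. Its first layer has at most $2n$ internal nodes and the others have at most $2n+2$. In both models, size is summed over the trees.

We call a deep tree *monotone* if $h_d(x,-1)\le h_d(x,+1)$ for all $x$ and all $d\ge2$. No monotonicity in $x$ is required. The construction behind the worst-case guarantee in [9] is of this kind.

Write $\mathcal H_{\rm T}$, $\mathcal H_{\rm F}$, $\mathcal H_{\rm DT}$ and $\mathcal H_{\rm MDT}$ for trees, forests, deep trees and monotone deep trees.

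**Definition 1 ([9]).** The approximation complexity $\mathcal C(\mathcal H,c,\mathcal D,\epsilon)$ is the least size of an $h\in\mathcal H$ with $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\epsilon$.

We write $\mathcal C(\mathcal H,c)$ when $\mathcal D$ is uniform and $\epsilon=0$. This is the setting of the depth–width separation in [9] and of all our lower bounds. Finally, put
$$\kappa_n=n-\frac{\lfloor n^2/4\rfloor}{n}=\min_{a+b=n}\frac{a^2+ab+b^2}{n},$$
where the minimum is over nonnegative integers. For even $n$ we have $\kappa_n=3n/4$.

## 4 Main results

Section 4.1 gives a geometric description of deep trees. Sections 4.2 and 4.3 compare depth with width, and Section 4.4 compares it with tree size.

### 4.1 Box programs

A *box* is a product of integer intervals. Its *boundaries* in a coordinate are the gaps between consecutive values at which its interval starts or ends. There are at most two per coordinate.

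**Definition 2.** A *box program* is a sequence of operations on a labeling of $\mathcal X$. An *assignment* gives one label to all points of a box. A *flip* negates the labels in a box. The first operation is an assignment on $\mathcal X$.

A program without flips, read backwards, is a *rule list*: the first box containing $x$ decides its label.

**Lemma 1.**

1. A deep tree of size $s$ has an equivalent box program of length at most $5ns$. If the deep tree is monotone, no flips are needed.
2. A program of length $L$ without flips has an equivalent monotone deep tree of size at most $(6n+4)L$.
3. Given $N$ boxes and an integer $1\le m\le N$, the concept "$x$ lies in at least $m$ of the boxes" has a forest of size at most $(6n+2)N$.

A *cube* of dimension $d$ is a product set with $d$ two-element factors, called its free coordinates, and all other factors singletons. A box $R$ *cuts* a product set $W$ in coordinate $i$ if $R\cap W\ne\varnothing$ and $W_i\not\subseteq R_i$. We apply the words "meets" and "cuts" to an operation through its box.

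**Lemma 2.** Let $Q$ be a cube of positive dimension contained in the box of the last assignment meeting it. The number of positively labeled points of $Q$ has the same parity as the number of later flips that cut $Q$ in all its free coordinates.

A *window* is a product of $n$ triples of consecutive integers, with local coordinates $w\in\{-1,0,1\}^n$. Lemma 2 forces a program for a linear threshold to cut windows in many coordinates at once.

**Lemma 3.** Suppose a program is positive on a window $W$ exactly where $\sum_iw_i\ge g$, with $g\in\{0,1\}$. Let $0\le k<n/2$ be an integer. If the last assignment meeting $W$ cuts it in at most $k$ coordinates, then some flip cuts it in at least $n-k$ coordinates.

In the other direction, the order of the operations can perform a comparison.

**Lemma 4.** Let $U\times V$ be a box. Suppose $A:U\to\mathbb R$ is constant on each of $M_1$ boxes partitioning $U$, and $B:V\to\mathbb R$ is constant on each of $M_2$ boxes partitioning $V$. Then $M_1+M_2$ assignments inside $U\times V$ make $(u,v)$ positive exactly when $A(u)\ge B(v)$.

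### 4.2 Width can be more powerful than depth

Let $c_{\rm maj}(x)=+1$ exactly when $x_1+\dots+x_n\ge n(p+1)/2$.

**Theorem 1.** The concept $c_{\rm maj}$ has a forest of stumps of size at most $4pn$, and
$$\max\left\{\frac1{5n^2}\Big(\frac{p-2}{16}\Big)^{\lceil n/2\rceil},\ \frac{2^{\lfloor n/9\rfloor}}{5n(n+1)^2}\right\}\le\mathcal C(\mathcal H_{\rm DT},c_{\rm maj})\le24n\,p^{\lceil n/2\rceil}.$$
The upper bound holds for every concept expressed by a forest of stumps.

Using the first lower bound for $p\ge300$ and the second otherwise gives $p^{\Omega(n)}$, uniformly in $p$, for large $n$. The separation in [9] therefore also holds with depth and width exchanged, up to the constant in the exponent.

The idea is that every window centered on the decision boundary must be cut by some box in $\lceil n/2\rceil$ coordinates. Since the boundary is diagonal, one box can do this for only a small fraction of the windows.

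### 4.3 The advantage of width is limited

A single tree can need size $\Omega_n(S^n)$ to express a forest of size $S$. For example, "all coordinates are even" has a forest of size $O_n(p)$ but has $\lfloor p/2\rfloor^n$ isolated positive points. Deep trees always achieve a smaller exponent.

**Theorem 2.** For all $p$, $c$, $\mathcal D$ and $\epsilon$,
$$\mathcal C(\mathcal H_{\rm DT},c,\mathcal D,\epsilon)\le\mathcal C(\mathcal H_{\rm MDT},c,\mathcal D,\epsilon)=O_n\big(\mathcal C(\mathcal H_{\rm F},c,\mathcal D,\epsilon)^{\kappa_n}\big).$$

By the parity example of [9], replacing depth by width can cost exponent $n$. Theorem 2 shows that the reverse replacement has a strictly smaller worst-case exponent.

The proof divides the coordinates into two halves. It then partitions $\mathcal X$ into cells on which each leaf of the forest depends on only one half. Within a cell, the vote is a comparison of the kind handled by Lemma 4. The resulting exponent is the right one for rule lists.

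**Theorem 3.** Fix $n\ge2$ and $\delta>0$. For infinitely many $p$ there is an explicit concept $c$ on $[p]^n$ with
$$\mathcal C(\mathcal H_{\rm F},c)=O_{n,\delta}(p)\qquad\text{and}\qquad\mathcal C(\mathcal H_{\rm MDT},c)=\Omega_{n,\delta}(p^{\kappa_n-\delta}).$$
Each tree of the forest reads at most two coordinates.

The concept is a vote among checkerboards with different aspect ratios. On a random subgrid, each box of a short rule list sees the coordinates only at limited resolution. Below exponent $\kappa_n$, any two such resolutions miss a common checkerboard. This yields a set of inputs on which no rule can be the first to apply.

Flips defeat that argument, so general deep trees need a different one.

**Theorem 4.** Fix $n\ge2$. For infinitely many $p$ there is a concept $c$ on $[p]^n$ with
$$\mathcal C(\mathcal H_{\rm F},c)=O_n(p)\qquad\text{and}\qquad\mathcal C(\mathcal H_{\rm DT},c)=\Omega_n\big(p^{(n+1)/2}/\log p\big).$$

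Since $\kappa_2=3/2$, Theorem 2 is tight in the plane up to a logarithm. The proof stores a table of $\Theta(p)$ bits in the local thresholds of a forest. The table can be recovered from a small fraction of the operations of any program for it, so some table needs a long program.

### 4.4 Tree size gains at most a constant

**Theorem 5.** For all $n$, $p$, $c$, $\mathcal D$ and $\epsilon$,
$$\mathcal C(\mathcal H_{\rm DT},c,\mathcal D,\epsilon)\le\mathcal C(\mathcal H_{\rm MDT},c,\mathcal D,\epsilon)\le14\,\mathcal C(\mathcal H_{\rm T},c,\mathcal D,\epsilon).$$

This replaces the factor $4n+1$ of [9] by an absolute constant. No factor below 1 is possible, because of constant concepts.

The construction in [9] spends up to $2n$ tests to locate one leaf. If leaves are processed from right to left, only $n$ tests are needed. The remaining room in a layer then handles many consecutive leaves together.

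## 5 Conclusion

Depth replaces tree size at constant cost, while its cost of replacing width has an exponent linear in the dimension. We determined this exponent for forests of stumps, for monotone deep trees, and in the plane.

For general deep trees with $n\ge3$, we have only placed it between $(n+1)/2$ and $\kappa_n$. By Theorem 3, any improvement on $\kappa_n$ must use layers that invert the incoming label. Our lower bounds concern exact expression with one label passed between layers, and we make no claim about wider cascades.

## References

[1] A. Bogdanov, Z. Dvir, E. Verbin, A. Yehudayoff. Pseudorandomness for width-2 branching programs. *Theory of Computing* 9, 2013.

[2] A. Borodin, D. Dolev, F. Fich, W. Paul. Bounds for width two branching programs. *SIAM J. Comput.* 15, 1986.

[3] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[4] A. Chattopadhyay, M. Mahajan, N. Mande, N. Saurabh. Lower bounds for linear decision lists. arXiv:1901.05911.

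[5] T. M. Chan. Klee's measure problem made easy. *FOCS*, 2013.

[6] D. Guijarro, V. Lavín, V. Raghavan. Monotone term decision lists. *Theoret. Comput. Sci.* 259, 2001.

[7] E. Horowitz, S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM* 21, 1974.

[8] C. Komusiewicz, P. Kunz, F. Sommer, M. Sorge. On computing optimal tree ensembles. arXiv:2306.04423.

[9] S.-H. Lyu, J.-H. Wu, Q.-C. Zheng, B. Ye. The role of depth, width, and tree size in expressiveness of deep forest. arXiv:2407.05108.

[10] M. Overmars, C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM J. Comput.* 20, 1991.

[11] A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes* 41, 1987.

[12] R. Rivest. Learning decision lists. *Machine Learning* 2, 1987.

[13] B. Rossman. Shrinkage of decision lists and DNF formulas. arXiv:2012.05132.

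[14] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

[15] T. Vidal, T. Pacheco, M. Schiffer. Born-again tree ensembles. arXiv:2003.11132.

[16] Z.-H. Zhou, J. Feng. Deep forest. *National Science Review* 6, 2019.

## A Complete proofs for Section 4.1

**Proof of Lemma 1.** (1) For the first layer, assign the label of one leaf to all of $\mathcal X$, and then use one assignment for each other leaf.

A later layer of size $s_d$ has $\ell\le\min\{s_d,2n+3\}$ leaves. Overlay the partitions defined by $h_d(\cdot,-1)$ and $h_d(\cdot,+1)$. This gives at most $\ell^2\le5ns_d$ disjoint boxes. On each box, the map $y\mapsto h_d(x,y)$ is a fixed constant, negation or the identity. These require an assignment, a flip or nothing, respectively. Negation does not occur in a monotone layer.

(2) The first assignment is a constant tree. Membership in a box $R$ takes at most $2n$ tests. To assign $\eta$ on $R$, first test the incoming label. If it is $\eta$, output $\eta$. Otherwise output $\eta$ exactly when $x\in R$. This layer is monotone and restricted, and has size at most $6n+4$.

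(3) Use one membership tree per box, together with $|N-2m+1|\le N$ constant trees whose votes sum to $N-2m+1$. A point in $j$ boxes receives total vote $2(j-m)+1$. ∎

**Proof of Lemma 2.** Just after the assignment, $Q$ has an even number of positive points. No later assignment affects $Q$. A flip on $R$ changes this number by $|R\cap Q|$ modulo 2. The intersection is empty or a cube, so its size is odd exactly when $R$ cuts $Q$ in all its free coordinates. ∎

**Proof of Lemma 3.** For $0\le j\le d$, the cube
$$Q_j=\{0,1\}^j\times\{-1,0\}^{d-j}$$
has a unique point of largest coordinate sum $j$ and a unique point of smallest sum $j-d$. For an integer $\theta$, this has two consequences.

- **(a)** If $-d<\theta\le d$, some $Q_j$ has an odd number of points of sum at least $\theta$. Take $j=\theta$ if $\theta\ge0$, and $j=\theta-1+d$ otherwise.
- **(b)** If $|\theta|\le d$, some $Q_j$ has exactly one point of sum $\theta$. Take $j=\theta$ if $\theta\ge0$, and $j=\theta+d$ otherwise.

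Let $R$ be the box of the last assignment meeting $W$. Fix exactly $k$ local coordinates, including all those cut by $R$, to their values at a point of $R\cap W$. The resulting slice of $W$ lies in $R$.

If the fixed values sum to $\sigma$, the threshold on the other $d=n-k\ge k+1$ coordinates is $g-\sigma\in[-k,k+1]$. By (a), the slice contains a $d$-dimensional cube with an odd number of positive points. Lemma 2 supplies the required flip. ∎

**Proof of Lemma 4.** For each part $U'$ of $U$, create an assignment of $+1$ on $U'\times V$ with key $A(U')$. For each part $V'$ of $V$, create an assignment of $-1$ on $U\times V'$ with key $B(V')$. Perform them in increasing order of key, with negative assignments first in a tie. Each point receives one assignment of each sign, and the positive one comes last exactly when $A(u)\ge B(v)$. ∎

## B Omitted details for Section 4.2

### B.1 Proof of Theorem 1

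Put $t=\lceil n(p+1)/2\rceil$ and $a=\lceil n/2\rceil$.

**Upper bounds.** Take the $N=n(p-1)$ stumps that vote $+1$ when $x_i>j$, for $i\in[n]$ and $j\in[p-1]$. They cast $\sum_ix_i-n$ positive votes, and $t-n=\lceil N/2\rceil$. Adding one constant positive tree when $N$ is even gives $c_{\rm maj}$, with size at most $4N+1\le4pn$.

The total vote of any forest of stumps has the form $A(x_1,\dots,x_a)-B(x_{a+1},\dots,x_n)$. Lemma 4 gives a program without flips of length at most $1+2p^a\le3p^a$. Lemma 1 turns it into a deep tree of size at most $24np^a$.

For the lower bounds, consider a program of length $L$ for $c_{\rm maj}$.

**First lower bound.** We may assume $q=p-2\ge1$. Consider the windows whose centers $z\in\{2,\dots,p-1\}^n$ satisfy $\sum_iz_i=t$. The coordinate sum on this grid takes at most $nq$ values, and its distribution is symmetric and unimodal with a mode at $t$. Hence there are at least $q^{n-1}/n$ such windows. By Lemma 3 with $k=a-1$, each is cut by some box in at least $a$ coordinates.

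A given box can cut a window in coordinate $i$ for at most four values of $z_i$. Since $a\le n-1$ and the sum of $z$ is fixed, the number of these windows that it cuts in at least $a$ coordinates is at most
$$\binom na4^aq^{n-a-1}\le16^aq^{n-a-1}.$$
Therefore $L\ge(q/16)^a/n$.

**Second lower bound.** We may assume $k=\lfloor n/9\rfloor\ge1$. We have
$$n\le t-\lceil9k/2\rceil\le np-9k.$$
So there is a point with coordinate sum $t-\lceil9k/2\rceil$ whose first $9k$ coordinates are less than $p$. Adding 0 or 1 to those coordinates gives a copy of $\{0,1\}^{9k}$, on which $c_{\rm maj}$ has threshold $\lceil9k/2\rceil$.

Form a random subcube $W$ by setting each of these coordinates to 0, setting it to 1, or leaving it free, independently with probability $1/3$ each. For a fixed box, let $Z=0$ if it misses $W$, and let $Z=2^j$ if it meets $W$ and cuts it in $j$ coordinates. Then $Z$ is a product of independent factors, one per coordinate. A factor has mean $1$, $(1+0+2)/3$ or $0$, according as the box allows two, one or none of the coordinate's two values. Thus $\mathbb EZ\le1$, and the box cuts $W$ in at least $k$ coordinates with probability at most $2^{-k}$.

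With probability at least $(n+1)^{-2}$, each of the three choices occurs exactly $3k$ times, since this is the most likely triple of counts. In that case $W$ has $3k$ free coordinates and threshold $\lceil3k/2\rceil$. We claim that some box then cuts $W$ in at least $k$ coordinates.

Suppose not. Fix $k$ free coordinates so that the remaining $2k$-dimensional cube lies in the last assignment meeting $W$. Its threshold $\theta$ lies in $[1,2k]$.

- If $\theta\ge k$, set $2k-\theta$ more coordinates to 0. Exactly one remaining point is positive.
- If $\theta<k$, set $\theta-1$ more coordinates to 1. Exactly one remaining point is negative.

Either way, we obtain a cube of dimension at least $k$ with an odd number of positive points. Lemma 2 gives a flip cutting it in at least $k$ coordinates, which proves the claim.

A union bound now yields $L\,2^{-k}\ge(n+1)^{-2}$. Dividing both bounds on $L$ by $5n$, as Lemma 1 permits, completes the proof. ∎

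## C Omitted details for Section 4.3

### C.1 Proof of Theorem 2

Take a forest of size $S$ with error at most $\epsilon$. Its total vote $F$ is a signed sum of the indicators of at most $S$ leaf boxes. Its error is the average of the errors of the classifiers "$F\ge0$" and "$F\ge1$". Choose $g\in\{0,1\}$ so that "$F\ge g$" has error at most $\epsilon$. We express this classifier exactly.

Set
$$a=\lceil n/2\rceil,\qquad b=\lfloor n/2\rfloor,\qquad\alpha=\lceil S^{a/n}\rceil,\qquad\beta=\lceil S^{b/n}\rceil,$$
so that $\alpha\beta\ge S$. In each coordinate, sort the at most $2S$ boundaries of the leaf boxes, counted with multiplicity.

**The first $a$ coordinates.** Divide each of them at every $\beta$-th boundary. This gives at most $2\alpha+1\le3\alpha$ intervals, each with fewer than $\beta$ boundaries in its interior. Their products form at most $(3\alpha)^a$ cells $U$.

Fix $U$. Call a leaf box *active* if it has a boundary in the interior of one of the $a$ intervals of $U$. There are fewer than $a\beta$ active boxes.

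**The last $b$ coordinates.** For this $U$, divide each of them at every $\alpha$-th boundary, and also at all boundaries of active boxes. This gives at most $(2a+3)\beta$ intervals, each with fewer than $\alpha$ interior boundaries. Their products form at most $((2a+3)\beta)^b$ cells $V$.

**The vote on a cell.** On $U\times V$, the indicator of an active box depends only on $u\in U$. The indicator of an inactive box depends only on $v\in V$. Consequently
$$F(u,v)-g=A(u)-B(v).$$
The interior boundaries partition $U$ into at most $\beta^a$ boxes on which $A$ is constant. They partition $V$ into at most $\alpha^b$ boxes on which $B$ is constant.

Apply Lemma 4 to each of the disjoint cells $U\times V$. Including the initial assignment, the program has length at most
$$1+(3\alpha)^a\big((2a+3)\beta\big)^b(\beta^a+\alpha^b)=O_n\big(S^{(a^2+b^2+ab)/n}\big)=O_n(S^{\kappa_n}).$$
It has no flips, so Lemma 1 finishes the proof. ∎

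### C.2 Proof of Theorem 3

Fix an integer $K\ge2$ with $\kappa_n/K\le\delta$. A *resolution* is a vector $u\in\{0,\dots,K\}^n$, and we write $|u|=\sum_iu_i$. Call $u$ *cheap* if $|u|<(K-1)\kappa_n$. Let $\mathcal U$ be the nonempty set of cheap resolutions. Vectors are compared coordinatewise.

**Lemma 5.** For all $u,v\in\mathcal U$ there is a resolution $r=r(u,v)$ with at most two nonzero entries such that $|r|\le K$, $r\not\le u$ and $r\not\le v$.

**Proof.** Suppose not. Let $I=\{i:u_i=K\}$ and $J=[n]\setminus I$. Considering $r=Ke_j$ shows that $v_j=K$ for all $j\in J$. Both sets are nonempty, since $(K,\dots,K)$ is not cheap.

Choose $i\in I$ minimizing $v_i$ and $j\in J$ minimizing $u_j$. We must have $v_i+u_j\ge K-1$, since otherwise $r=(v_i+1)e_i+(u_j+1)e_j$ would work. With $a=|I|$ and $b=|J|$,
$$a|u|+b|v|\ge a(aK+bu_j)+b(bK+av_i)\ge(K-1)(a^2+ab+b^2)\ge n(K-1)\kappa_n.$$
So $u$ and $v$ cannot both be cheap. ∎

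**The concept.** Put $T=|\mathcal U|^2$ and $p=2^{K(\lambda+T)}$, where $\lambda$ is any positive integer. Write $x_i-1$ in binary as $K$ blocks, most significant first. Each block has $\lambda$ *outer* bits followed by $T$ *inner* bits. The inner bits of a block are indexed by the pairs $(u,v)\in\mathcal U^2$.

Given $(u,v)$, let $r=r(u,v)$. For each $i$ with $r_i>0$, take inner bit $(u,v)$ of block $r_i$ of coordinate $i$. Let $z_{u,v}(x)\in\{0,1\}$ be the XOR of these one or two bits. Different entries of the matrix $z(x)$ use disjoint sets of bits. Define
$$c(x)=+1\iff\sum_{u,v\in\mathcal U}z_{u,v}(x)\ge|\mathcal U|.$$

Fixing the first $r_i$ blocks of every coordinate $i$ partitions $\mathcal X$ into $2^{(\lambda+T)|r|}\le p$ boxes, and $z_{u,v}$ is constant on each. The sum therefore counts membership in at most $Tp$ boxes, each involving at most two coordinates. Lemma 1 gives a forest of size $O_{n,\delta}(p)$.

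**A subgrid on which all boxes are cheap.** Suppose $c$ has a program without flips of length
$$L<(2K+2)^{-n}\,2^{\lambda(K-1)\kappa_n}.\tag{1}$$
Choose all outer bits uniformly at random, and let $W$ be the set of inputs having these outer bits.

Consider a test $x_i-1\le\theta$ with $0\le\theta<p$. Its *level* is the largest $\ell\le K$ such that the outer bits in the first $\ell$ blocks of $\theta$ agree with those chosen for coordinate $i$. On $W$, the test depends only on the first $\ell$ blocks of that coordinate. Indeed, if $\ell<K$ and these blocks do not decide the comparison, then the fixed outer bits of block $\ell+1$ do. The level is at least $j$ with probability $2^{-\lambda j}$.

A box is described by at most two tests per coordinate. Give it the resolution whose $i$-th entry is the largest level of its tests on coordinate $i$, or 0 if there are none. By independence across coordinates, this resolution equals a given $u$ with probability at most $2^n2^{-\lambda|u|}$. There are $(K+1)^n$ resolutions. By (1) and a union bound, we can fix $W$ so that every box of the program has a cheap resolution.

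**The contradiction.** Define two subsets of $W$.

- $P_+$ contains the inputs for which every row of $z(x)$ has exactly one 1.
- $P_-$ contains the inputs for which one row is zero and every other row has exactly one 1.

Both are nonempty, because the entries of $z$ can be set independently within $W$. The concept is positive on $P_+$ and negative on $P_-$.

Let $R$ be the box of the last assignment meeting $P_+\cup P_-$. Let $w\in\mathcal U$ be its resolution, and pick $x\in R\cap(P_+\cup P_-)$.

Any single entry in row $w$ or column $w$ of $z(x)$ can be toggled without leaving $R\cap W$. To see this, suppose $w\in\{u,v\}$. By Lemma 5, $r=r(u,v)$ satisfies $r_i>w_i$ for some $i$. Toggling inner bit $(u,v)$ in block $r_i$ of coordinate $i$ changes only $z_{u,v}$ and preserves membership in $R$.

If $x\in P_+$, toggle the unique 1 in row $w$ to reach $P_-$. If $x\in P_-$ has zero row $u$, toggle entry $(u,w)$ to reach $P_+$. In both cases $R$ contains a point of each set. No later operation affects these two points, so they receive the same label, a contradiction.

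Thus (1) is impossible. Since $2^\lambda=2^{-T}p^{1/K}$, every program without flips has length $\Omega_{n,\delta}(p^{\kappa_n(1-1/K)})$. Lemma 1 gives the theorem. ∎

### C.3 Proof of Theorem 4

For odd $n$, use Theorem 1. So let $n=2d$.

**The concepts.** For an integer $r\ge2$, put $\rho=r^{n-1}$ and $p=3r^n$. Divide $[p]$ into $r$ consecutive groups, each made of $\rho$ consecutive triples. For $\xi\in[p]$, let $\gamma(\xi)\in[r]$ be its group and let $w(\xi)\in\{-1,0,1\}$ be its position in its triple. For each table $G:[r]^n\to\{0,1\}$, define
$$c_G(x)=+1\iff\sum_iw(x_i)\ge G\big(\gamma(x_1),\dots,\gamma(x_n)\big).$$

Equivalently, $\sum_i(w(x_i)+1)+(1-G)\ge n+1$. The left side counts membership in at most $(2n+1)r^n$ boxes: two slabs for each triple in each coordinate, and one box for each zero of $G$. By Lemma 1, every $c_G$ has a forest of size $O_n(p)$.

Suppose that every $c_G$ has a program of length at most $L$. We use the program to encode $G$.

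**Sampling.** In each coordinate, choose one triple from each group, uniformly and independently. The products of the chosen triples are $r^n$ windows, one for each entry of $G$. Together they form a subgrid, which we identify with $[3r]^n$.

Call an operation *visible* if it cuts one of these windows in at least $d$ coordinates. Call a window *exceptional* if some operation cuts it in at least $d+1$ coordinates.

For a fixed box, the number of chosen triples in coordinate $i$ that are split by its boundaries has mean at most $2/\rho$. These numbers are independent across coordinates. The box is therefore visible with probability at most $2^n(2/\rho)^d$. The expected number of windows that it makes exceptional is at most
$$2^n(2/\rho)^{d+1}r^{d-1}\le2^n(2/\rho)^d.$$
Fix a choice of triples for which the visible operations and exceptional windows together number at most
$$M=\lfloor2^{n+1}(2/\rho)^dL\rfloor.$$

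**Encoding.** Record the visible operations in order, restricted to $[3r]^n$. Then record each exceptional window with its value of $G$, and pad with blanks to $M$ entries. Each entry has at most
$$3(3r)^{2n}+2r^n+1\le4(3r)^{2n}$$
possible values.

**Decoding.** Let $W$ be a window that is not exceptional, and let $R$ be the box of the last assignment meeting it. By Lemma 3 with $k=d-1$, the box $R$ cuts $W$ in at least $d$ coordinates, and hence in exactly $d$. So this assignment is visible, and the decoder finds it as the last recorded assignment meeting $W$.

Fix the $d$ cut coordinates to their smallest local values allowed by $R$, and call their sum $\sigma$. Apply fact (b) from Appendix A with $\theta=-\sigma$. It gives a $d$-dimensional cube $Q\subseteq R\cap W$, determined by the record, with exactly one point whose local coordinates sum to 0.

The numbers of positive points of $Q$ under thresholds 0 and 1 differ by one. Hence the parity of this number determines the value of $G$ on $W$. By Lemma 2, that parity is determined by the later flips that cut $Q$ in all $d$ free coordinates. All of them are visible. The record therefore determines $G$.

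**Counting.** There are $2^{r^n}$ tables, so $2^{r^n}\le(4(3r)^{2n})^M$. It follows that
$$L=\Omega_n\big(r^n\rho^d/\log r\big)=\Omega_n\big(p^{(n+1)/2}/\log p\big).$$
Lemma 1 completes the proof. ∎

## D Omitted details for Section 4.4

### D.1 Proof of Theorem 5

It suffices to express exactly an arbitrary tree $h$ with $m$ internal nodes. If $m\le2n$, it is already a one-layer deep tree. Assume $m>2n$.

**Grouping the leaves.** List the leaves as $\ell_0,\dots,\ell_m$ from left to right. Let $d_j$ be the number of internal nodes on the path from $\ell_{j-1}$ to $\ell_j$. These paths use each of the $2m$ edges at most twice, so $\sum_j(d_j+1)\le4m$ and $\sum_jd_j\le3m$.

Group the leaves $\ell_j$ by the value of $\lfloor(d_1+\dots+d_j)/(n+2)\rfloor$. There are at most $3m/(n+2)+1$ groups, each consisting of consecutive leaves. The smallest subtree $T_B$ connecting the leaves of a group $B$ contains at most $n+1$ internal nodes of $h$. Let $v_B$ be its top node.

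**One update per group.** Define a tree $g_B$ with outputs $+1$, $-1$ and *keep*.

1. Check the upper bounds imposed by the left turns on the path from the root to $v_B$, and output *keep* if one fails. Only the strongest bound in each coordinate is needed, so this takes at most $n$ tests.
2. Follow $h$ from $v_B$. Output *keep* on leaving $T_B$, and output the leaf's label on reaching a leaf of $B$.

This tree has at most $2n+1$ internal nodes. If the leaf of $x$ belongs to $B$, then $g_B(x)=h(x)$.

If the leaf of $x$ lies to the right of $B$, then $g_B(x)$ is *keep*. Indeed, either the path of $x$ turns right off the path to $v_B$, so that step 1 fails, or it passes through $v_B$ and later leaves $T_B$.

Start from a constant label and apply the updates from the rightmost group to the leftmost. The group of $x$ gives it the label $h(x)$, and all later groups keep this label.

**Size.** Implement each update by two layers, one for each $\eta\in\{-1,+1\}$. If the incoming label is $\eta$, the layer outputs $\eta$. Otherwise it runs $g_B$ and outputs $\eta$ exactly when $g_B(x)=\eta$. Each layer is monotone and has at most $2n+2$ internal nodes. Using $2n\le m-1$, the total size is at most
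$$1+2(6n+7)\Big(\frac{3m}{n+2}+1\Big)\le36m+12n+15\le42m+9<14(3m+1).\qquad∎$$
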